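# Sparse Recovery through an Unknown Saturation Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensor with diminishing returns has a response that is odd, and nondecreasing and concave on the positive axis. This article asks how well the direction of a sparse vector can be recovered from $m$ Gaussian measurements when nothing else is known about the response. The answer is given curve by curve. An explicit quantity, measuring how often three neighboring points of the curve are almost aligned, bounds the error of a parameter-free linear program from above. For sufficiently sparse vectors, the same quantity bounds the ambiguity of the data from below. Exact recovery turns out to be possible precisely for the curves containing a nonhorizontal straight piece. The sign function yields the one-bit rate $m^{-1}$. Every other curve, smooth or not, yields the rate $m^{-3}$ or better, and this exponent is sharp.

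*Key words and phrases:* Compressive sensing, saturation, blind calibration, concavity, linear programming.

*AMS classification:* 94A12, 90C05, 60D05.

## 1 Introduction

This article concerns sparse recovery with a saturating sensor that has not been calibrated. We recall what is known about saturation and about unknown nonlinearities, describe the model and the recovery procedure, and state the results. Notation is gathered at the end of the section.

### 1.1 Saturation and unknown nonlinearities

Foucart and Needham [6] studied the recovery of $s$-sparse vectors $\mathbf x\in\mathbb R^N$ from $\mathcal S_\mu(\mathbf{Ax})$, where $\mathcal S_\mu(t)=\operatorname{sgn}(t)\min\{|t|,\mu\}$ and $\mathbf A\in\mathbb R^{m\times N}$ has independent $\mathcal N(0,\sigma^2)$ entries. They showed that $\ell_1$-minimization is exact for vectors of small magnitude. When $\sigma\|\mathbf x\|_2\le\beta\mu$, they obtained relative error $\delta$ from $C_\beta\delta^{-4}s\ln(eN/s)$ measurements. Related guarantees appear in [5, 10], and stable injectivity from $C\beta\ln(\beta)\,s\ln(eN/s)$ measurements is proved in [2] for large $\beta$.

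These works assume that the response of the sensor is known. In particular, [6] sets strictly increasing responses aside because they can be inverted. This is impossible without calibration.

For a general unknown nonlinearity, the guarantees of [1, 7, 19] have order $\sqrt{s\ln(eN/s)/m}$ at best. If the nonlinearity preserves signs, one-bit compressive sensing achieves $s/m$ up to logarithms [4, 8, 13]. An error of order $m^{-2}$ was observed numerically in [14] for reconstruction from the ordering of frame coefficients. Convexity of an unknown link was exploited in noisy regression in [9], where the rate is $m^{-1/2}$, and algorithms for the blind compensation of distorted sparse signals were proposed in [12]. We are not aware of a published guarantee for an unknown saturation curve that improves on the one-bit rate.

### 1.2 Saturating curves

A *saturating curve* is an odd function $F\not\equiv0$ that is nondecreasing and concave on $[0,\infty)$. These functions are the positive superpositions of the $\mathcal S_\mu$, with the sign function and the identity included as limiting cases. We observe
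$$y_i=F(\langle\mathbf a_i,\mathbf x\rangle),\qquad i=1,\dots,m,$$
where both $\mathbf x$ and the saturating curve $F$ are unknown. The factor $\sigma\|\mathbf x\|_2$ can be absorbed into $F$, so we assume that $\sigma=1$ and $\|\mathbf x\|_2=1$.

The inverse of a concave increasing function is convex. With $w_i=|y_i|$ and $L_i(\mathbf z)=\operatorname{sgn}(y_i)\langle\mathbf a_i,\mathbf z\rangle$, this suggests the linear program
$$
\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \|\mathbf z\|_1\quad\text{subject to}\quad
\begin{cases}
\sum_iL_i(\mathbf z)=m,\qquad L_i(\mathbf z)\ge0\ \text{ for all }i,\\[1mm]
L_j(\mathbf z)\le\dfrac{w_l-w_j}{w_l-w_i}L_i(\mathbf z)+\dfrac{w_j-w_i}{w_l-w_i}L_l(\mathbf z)\ \text{ if }w_i<w_j<w_l.
\end{cases}\tag{1}
$$
The first line of constraints is the one-bit program of Plan and Vershynin [17]. We write $\Delta(\mathbf y)=\mathbf x^\sharp/\|\mathbf x^\sharp\|_2$, where $\mathbf x^\sharp$ is any minimizer of (1).

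### 1.3 Overview of the results

A saturating curve increases strictly up to some $\tau\in[0,\infty]$ and is constant on $(\tau,\infty)$. For $0\le a<t<b$ with $t<\tau$, define the *defect*
$$D_F(a,t,b):=\lambda a+(1-\lambda)b-t,\qquad\text{where } F(t)=\lambda F(a)+(1-\lambda)F(b).\tag{2}$$
This is the horizontal distance from $(t,F(t))$ to the chord over $[a,b]$. For $t\ge\tau$, set $D_F(a,t,b)=\infty$.

Let $H(t)=\mathbb P(|g|\le t)$ for $g\sim\mathcal N(0,1)$, and let $q=H^{-1}$ act entrywise on triples. With
$$\Omega:=\{\mathbf u\in(0,1)^3:\ u_1<u_2<u_3\le u_1+1/m\},$$
we define
$$V_F(\eta):=m^3\operatorname{vol}\{\mathbf u\in\Omega:D_F(q(\mathbf u))\le\eta\},\qquad
\delta_F(k):=\min\{\eta\ge0:\ m\eta+V_F(\eta)\ge k\}.$$
Thus $V_F(\eta)$ is essentially the expected number of triples of neighboring measurements with defect at most $\eta$. The minimum exists because $V_F$ is right-continuous, and $\delta_F(k)\le k/m$. The dependence on $m$ is left implicit.

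**Theorem 1.** *Fix a saturating curve $F$, and let $\mathbf A\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,1)$ entries.*

*(a) Let $k=s\ln(mN)$ and $m\ge Ck$. With probability at least $1-\gamma e^{-k}$, all $s$-sparse unit vectors $\mathbf x$ satisfy*
$$\|\mathbf x-\Delta(F(\mathbf{Ax}))\|_2\le C\,\delta_F(Cs\ln(mN)).$$

*(b) Let $N\ge C$, $2\le s\le N^{1/3}$, and $m\ge s\ln N$. With probability at least $1-N^{-1/6}$, there are $s$-sparse unit vectors $\mathbf x,\widetilde{\mathbf x}$ and a saturating curve $\widetilde F$ such that*
$$F(\mathbf{Ax})=\widetilde F(\mathbf A\widetilde{\mathbf x})\qquad\text{and}\qquad\|\mathbf x-\widetilde{\mathbf x}\|_2\ge\tfrac13\,\delta_F(cs\ln N).$$

*The constants $C,c,\gamma>0$ are absolute. In particular, they do not depend on $F$.*

In (b), any procedure errs by at least $\|\mathbf x-\widetilde{\mathbf x}\|_2/2$ on one of the two explanations of the data. When $m$ is at most polynomial in $N$, the two parts differ only through absolute constants. In this sense, the single program (1) is optimal for each curve separately. Such a two-point benchmark is in the spirit of Cai and Low [3].

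The second theorem evaluates $\delta_F$. Here $F'$ denotes the left derivative.

**Theorem 2.** *Let $k\ge4$ and $m\ge Ck$.*

*(a) If $F$ is a multiple of $\operatorname{sgn}$, then $\delta_F(k)=k/m$.*

*(b) If $F$ is affine and nonconstant on an interval $I$ with $\mathbb P(|g|\in I)\ge3k/m$, then $\delta_F(k)=0$. If there is no interval on which $F$ is affine and nonconstant, then $\delta_F(k)>0$.*

*(c) Let $\mu\in(0,1]$ satisfy $F'(\mu)>0$ and $\mu m\ge Ck$. Then*
$$\delta_F(k)\le\frac{C\Lambda}{\mu^2}\,\frac{k}{m^3\ln(\mu m/k)},\qquad\Lambda:=\frac{F'(\mu/2)}{F'(\mu)}-1.$$

*(d) If $F(t)=1-e^{-t}$ for $t\ge0$, then $\delta_F(k)\asymp k/(m^3\ln(m/k))$.*

*(e) If $p>3$ and $F(t)=t-t^p/p$ on $[0,1]$, with $F$ constant afterwards, then $\delta_F(k)\asymp_p k^{p-2}/m^p$.*

Every curve other than a multiple of $\operatorname{sgn}$ has some $\mu\in(0,1]$ with $F'(\mu)>0$. For all these curves, with $k=s\ln(mN)$ and $m\ge C_Fk$, we therefore obtain
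$$\|\mathbf x-\Delta(F(\mathbf{Ax}))\|_2\le C_F\,\frac{k}{m^3\ln(m/k)}.$$
No smoothness is assumed, and by (d) the slowest rate is attained by an analytic curve.

The results concern exact measurements, and the restriction $s\le N^{1/3}$ affects only the lower bound. The two parts of Theorem 1 are proved in Sections 2 and 3, and Theorem 2 in Section 4.

### 1.4 Notation

The letters $C,c,\gamma$ denote positive absolute constants that may change from line to line. We assume $N\ge2$ and write $\Sigma_s^{\rm eff}=\{\mathbf v:\|\mathbf v\|_1\le\sqrt s\|\mathbf v\|_2\}$. The gaps of a triple $(a,t,b)$ are $d_1=t-a$ and $d_2=b-t$. Those of $\mathbf u$ are $e_1=u_2-u_1$ and $e_2=u_3-u_2$.

We have $H'\le1$ everywhere and $H'\ge0.48$ on $[0,1]$. The function $q$ is convex, and $(1-u)q'(u)$ is nonincreasing because the Gaussian hazard rate is increasing. Finally, $m^3\operatorname{vol}(\Omega)\le m/2$, and every interval $J\subseteq(0,1)$ satisfies
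$$m^3\operatorname{vol}(\Omega\cap J^3)\ge(m|J|-1)/2.\tag{3}$$

## 2 The upper bound

We show that any admissible perturbation of $\mathbf x$ bends some triple of small defect in the direction forbidden by (1).

### 2.1 Auxiliary lemmas

For $t<\tau$, let $R\ge1$ be the slope of the chord of $F$ over $[a,t]$ divided by the slope of the chord over $[t,b]$. Solving (2) for $\lambda$ gives
$$D_F(a,t,b)=\frac{R-1}{R/d_2+1/d_1}.\tag{4}$$

**Lemma 3.** *Let $0\le a<t<b$ with $t<\tau$.*

*(i) If $a\le a'<t<b'\le b$, then $D_F(a',t,b')\le\max\left\{\frac{t-a'}{t-a},\frac{b'-t}{b-t}\right\}D_F(a,t,b)$.*

*(ii) If $a<t'\le t$, then $D_F(a,t',b)\le\frac{b-t'}{b-t}D_F(a,t,b)$.*

*Proof.* The right-hand side of (4) is nondecreasing in each of $R,d_1,d_2$, and homogeneous of degree one in $(d_1,d_2)$. By concavity, $R$ does not increase when $a$ and $b$ move toward $t$. This proves (i). For (ii), observe that
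$$t\mapsto a+(b-a)\frac{F(t)-F(a)}{F(b)-F(a)}-t$$
is concave on $[a,b]$, vanishes at $b$, and equals the defect for $t<\tau$. □

The next lemma converts volume into disjoint triples of sample points.

**Lemma 4.** *Let $K\ge1$ be an integer and let $\mathcal T\subseteq\Omega$ be measurable with $m^3\operatorname{vol}(\mathcal T)\ge350K$. Let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$. With probability at least $1-2e^{-K}$, there are $K$ disjoint index triples $(i,j,l)$ with $(U_i,U_j,U_l)\in\mathcal T$.*

*Proof.* A Poisson process of intensity $m/2$ on $(0,1)$ can be coupled to be a subset of the sample, except with probability $e^{-m/6}\le e^{-K}$.

Consider two partitions of $(0,1)$ into cells of length $2/m$, truncated at the ends and offset from each other by $1/m$. Almost every triple of $\Omega$ lies within a cell of one of them. Hence one partition satisfies $\sum_J\operatorname{vol}(\mathcal T\cap J^3)\ge\operatorname{vol}(\mathcal T)/2$.

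The probability that a cell $J$ contains exactly three Poisson points, and that these form an element of $\mathcal T$, is $e^{-m|J|/2}(m/2)^3\operatorname{vol}(\mathcal T\cap J^3)$. These events are independent, and their probabilities sum to at least $m^3\operatorname{vol}(\mathcal T)/(16e)\ge8K$. By Chernoff's inequality, fewer than $K$ of them occur with probability at most $e^{-K}$. □

**Lemma 5.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathbf G_1,\dots,\mathbf G_K\in\mathbb R^{3\times N}$ be independent standard Gaussian matrices, with $K\ge Cs\ln(eN/s)$. With probability at least $1-e^{-cK}$, every unit vector $\mathbf v\in\Sigma^{\rm eff}_{16s}$ admits an index $\nu$ such that*
$$(\mathbf G_\nu\mathbf v)_1\le-c_0,\qquad(\mathbf G_\nu\mathbf v)_2\ge c_0,\qquad(\mathbf G_\nu\mathbf v)_3\le-c_0.$$

*Proof.* The function $\varphi(\mathbf p)=\max\{0,\min\{-p_1,p_2,-p_3\}\}$ is 1-Lipschitz on $\mathbb R^3$. Let $2c_0>0$ be its Gaussian mean, and set
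$$Z=\sup_{\mathbf v}\sum_\nu\big(2c_0-\varphi(\mathbf G_\nu\mathbf v)\big).$$
Apply Gaussian symmetrization, and then the Sudakov–Fernique inequality conditionally on the $\mathbf G_\nu$. With independent standard Gaussian vectors $\mathbf g_\nu\in\mathbb R^3$ and $\mathbf g\in\mathbb R^N$, this gives
$$\mathbb EZ\le\sqrt{2\pi}\,\mathbb E\sup_{\mathbf v}\sum_\nu\langle\mathbf g_\nu,\mathbf G_\nu\mathbf v\rangle\le\sqrt{6\pi K}\,\mathbb E\sup_{\mathbf v}\langle\mathbf g,\mathbf v\rangle\le C\sqrt{Ks\ln(eN/s)}.$$
The last step is the mean width estimate [18, (3.3)]. Thus $\mathbb EZ\le c_0K/2$.

Since $Z$ is a $\sqrt K$-Lipschitz function of the matrix entries, Gaussian concentration yields $Z\le c_0K$ with probability at least $1-e^{-c_0^2K/8}$. On this event, each $\mathbf v$ has $\varphi(\mathbf G_\nu\mathbf v)\ge c_0$ for some $\nu$. □

We now combine Lemmas 4 and 5 uniformly in $\mathbf x$. Given $\mathbf x$ and $\mathbf v$, write
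$$t_i=|\langle\mathbf a_i,\mathbf x\rangle|,\qquad\xi_i=\operatorname{sgn}(\langle\mathbf a_i,\mathbf x\rangle)\langle\mathbf a_i,\mathbf v\rangle.$$

**Lemma 6.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $k=s\ln(mN)$, and fix a measurable $\mathcal T\subseteq\Omega$ with $m^3\operatorname{vol}(\mathcal T)\ge C_1k$. With probability at least $1-\gamma e^{-k}$, for every $s$-sparse unit vector $\mathbf x$ and every unit vector $\mathbf v\in\Sigma_{9s}^{\rm eff}$ orthogonal to $\mathbf x$, there are $(a,t,b)\in q(\mathcal T)$ and indices $i,j,l$ such that*
$$a\le t_i<t_j<t_l\le b,\qquad0\le t-t_j\le b-t,\tag{5}$$
$$\xi_i\le-c_1,\qquad\xi_j\ge c_1,\qquad\xi_l\le-c_1.\tag{6}$$

*Proof.* The hypothesis forces $m\ge2C_1k$. Put $\rho=m^{-2}$. Remove from $\mathcal T$ the triples having a gap at most $4\rho$, which reduces $m^3\operatorname{vol}(\mathcal T)$ by at most 8. Translate the remaining triples by $(\rho,-\rho,-\rho)$ to obtain a set $\mathcal T'\subseteq\Omega$.

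*Events on a net.* Take an $m^{-3}$-net of the unit sphere of each $s$-dimensional coordinate subspace. The union of these nets has at most $N^s(3m^3)^s\le e^{4k}$ elements. Let $K$ be an integer equal, up to rounding, to a large constant times $k$, and choose $C_1$ afterwards.

Fix a net point $\mathbf x^0$. The variables $U_i=H(|\langle\mathbf a_i,\mathbf x^0\rangle|)$ are independent and uniform, so Lemma 4 supplies $K$ disjoint triples in $\mathcal T'$, selected as a function of $\mathbf{Ax}^0$. Conditionally on $\mathbf{Ax}^0$, the projections of the vectors $\operatorname{sgn}(\langle\mathbf a_i,\mathbf x^0\rangle)\mathbf a_i$ onto $(\mathbf x^0)^\perp$ are independent standard Gaussian vectors in that space. Lemma 5 therefore applies to the selected triples, for test vectors orthogonal to $\mathbf x^0$.

We require these conclusions at all net points. We also require all entries of $\mathbf A$ to be at most $\sqrt m$ in absolute value. The total failure probability is at most
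$$e^{4k}(2e^{-K}+e^{-cK})+2mNe^{-m/2}\le\gamma e^{-k}.$$

*Verification of (5).* Given $\mathbf x$, choose a net point $\mathbf x^0$ within $m^{-3}$ of it in the same coordinate subspace. Then $|\langle\mathbf a_i,\mathbf x-\mathbf x^0\rangle|\le\sqrt{ms}\,m^{-3}\le\rho$ for all $i$.

Let $(i,j,l)$ be any selected triple, arising from $\mathbf u\in\mathcal T$, and put $(a,t,b)=q(\mathbf u)$. Its three linear measurements of $\mathbf x^0$ exceed $\rho$ in absolute value, so they keep their signs when $\mathbf x^0$ is replaced by $\mathbf x$. Moreover,
$$H(t_i)\in[u_1,u_1+2\rho],\qquad H(t_j)\in[u_2-2\rho,u_2],\qquad H(t_l)\in[u_3-2\rho,u_3].$$
Both gaps of $\mathbf u$ exceed $4\rho$, which gives the ordering in (5). Convexity of $q$ gives $0\le t-t_j\le2\rho q'(u_2)\le b-t$.

*Verification of (6).* Put $\mathbf v'=\mathbf v-\langle\mathbf v,\mathbf x^0\rangle\mathbf x^0$. Since $|\langle\mathbf v,\mathbf x^0\rangle|\le m^{-3}$, we have
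$$\|\mathbf v'\|_2\ge1-m^{-3},\qquad\mathbf v'\in\Sigma_{16s}^{\rm eff},\qquad\max_i|\langle\mathbf a_i,\mathbf v-\mathbf v'\rangle|\le m^{-2}.$$
The triple that Lemma 5 assigns to $\mathbf v'/\|\mathbf v'\|_2$ therefore satisfies (6) with $c_1=c_0/2$, once $C_1$ is large enough. □

Lastly, we use the sign product embedding property [18, Proposition 4.3], which also underlies [6]. If $m\ge Cs\ln(eN/s)$, then with probability at least $1-\gamma e^{-cm}$,
$$\left|\frac{\sqrt{\pi/2}}{m}\langle\operatorname{sgn}(\mathbf{Ax}),\mathbf{Ah}\rangle-\langle\mathbf x,\mathbf h\rangle\right|\le\frac12\|\mathbf h\|_2\tag{7}$$
for all $s$-sparse unit vectors $\mathbf x$ and all $\mathbf h\in\Sigma_{4s}^{\rm eff}$.

### 2.2 Main result

The following statement is stronger than Theorem 1(a), since one event serves all curves.

**Proposition 7.** *Let $k=s\ln(mN)$ and $m\ge Ck$. With probability at least $1-\gamma e^{-k}$, all saturating curves $F$ and all $s$-sparse unit vectors $\mathbf x$ satisfy*
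$$\|\mathbf x-\Delta(F(\mathbf{Ax}))\|_2\le Ck/m.\tag{8}$$
*For any fixed measurable $\mathcal T\subseteq\Omega$ with $m^3\operatorname{vol}(\mathcal T)\ge C_1k$, they also satisfy, with the same probability bound,*
$$\|\mathbf x-\Delta(F(\mathbf{Ax}))\|_2\le C\sup_{\mathbf u\in\mathcal T}D_F(q(\mathbf u)).\tag{9}$$

*Proof.* We work on the event that (7) holds and that Lemma 6 holds for $\mathcal T_0=\{\mathbf u\in\Omega:u_3\le3C_1k/m\}$, which is large enough by (3). For (9), we also require Lemma 6 for $\mathcal T$.

Since defects are nonnegative, $\overline{\mathbf x}=m\mathbf x/\|\mathbf{Ax}\|_1$ is feasible for (1). Let $\mathbf h=\mathbf x^\sharp-\overline{\mathbf x}$, which we may assume nonzero. With $S=\operatorname{supp}(\mathbf x)$, the inequality $\|\mathbf x^\sharp\|_1\le\|\overline{\mathbf x}\|_1$ gives
$$\|\mathbf h\|_1\le2\|\mathbf h_S\|_1\le2\sqrt s\|\mathbf h\|_2.$$
The normalization in (1) gives $\langle\operatorname{sgn}(\mathbf{Ax}),\mathbf{Ah}\rangle=0$, so $|\langle\mathbf x,\mathbf h\rangle|\le\|\mathbf h\|_2/2$ by (7).

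Write $\mathbf x^\sharp=\kappa\mathbf x+\zeta\mathbf v$, where $\zeta\mathbf v=\mathbf h-\langle\mathbf h,\mathbf x\rangle\mathbf x$, $\zeta\ge0$, and $\|\mathbf v\|_2=1$. Then
$$\zeta\ge\tfrac{\sqrt3}2\|\mathbf h\|_2\qquad\text{and}\qquad\zeta\|\mathbf v\|_1\le\tfrac52\sqrt s\|\mathbf h\|_2.$$
Hence $\mathbf v\in\Sigma_{9s}^{\rm eff}$, and Lemma 6 applies. Note that $L_i(\mathbf x^\sharp)=\kappa t_i+\zeta\xi_i$.

The set $\mathcal T_0$ provides an index with $t_i\le Ck/m$ and $\xi_i\le-c_1$. The constraint $L_i(\mathbf x^\sharp)\ge0$ then implies $\kappa>0$ and $\zeta/\kappa\le Ck/m$. As $\zeta/\kappa$ is the tangent of the angle between $\mathbf x$ and $\mathbf x^\sharp$, it bounds $\|\mathbf x-\Delta(\mathbf y)\|_2$. This proves (8).

For (9), suppose that the supremum is finite, and take the triple provided by $\mathcal T$. We have $t_j\le t<\tau$, hence $w_i<w_j<w_l$. The corresponding constraint of (1), together with (6), gives for some $\lambda\in(0,1)$
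$$\kappa D_F(t_i,t_j,t_l)\ge\zeta\big(\xi_j-\lambda\xi_i-(1-\lambda)\xi_l\big)\ge2c_1\zeta.$$
By Lemma 3 and (5),
$$D_F(t_i,t_j,t_l)\le D_F(a,t_j,b)\le2D_F(a,t,b).$$
Thus $\zeta/\kappa\le D_F(a,t,b)/c_1$, which proves (9). □

To deduce Theorem 1(a), put $\eta=\delta_F(2C_1k)$. If $m\eta\ge C_1k$, use (8). Otherwise $V_F(\eta)\ge C_1k$, and we use (9) with $\mathcal T=\{\mathbf u\in\Omega:D_F(q(\mathbf u))\le\eta\}$.

**Remark.** In the setting of [6], all vectors with $0<\sigma\|\mathbf x\|_2\le\beta\mu$, where $\beta\ge1$, produce normalized curves that are linear on $[0,1/\beta]$. Take $\mathcal T=\Omega\cap(0,H(1/\beta))^3$ in (9). All their directions are then recovered exactly once $m\ge C\beta s\ln(mN)$. By (5), the smallest nonzero $|y_i|$ is unsaturated, so it determines the magnitude too. Thus (1) gives exact recovery throughout the intermediate regime of [6], without using $\mu$ or the shape of $\mathcal S_\mu$.

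## 3 The lower bound

We first estimate the probability that a fixed perturbation of a fixed vector can be hidden by changing the curve. We then show that sparse vectors are numerous enough for this rare event to occur.

### 3.1 Auxiliary lemmas

Concavity forces $V_F$ to grow at most quadratically, whatever the curve.

**Lemma 8.** *Let $r\ge1$, and let $V_F^{(r)}$ be defined like $V_F$ with the condition $u_3\le u_1+1/m$ replaced by $u_3\le u_1+r/m$. Then*
$$V_F^{(r)}(\eta)\le r^2V_F(\eta)\qquad\text{and}\qquad V_F(r\eta)\le4r^2V_F(\eta)+1.$$

*Proof.* For $0<\theta\le1$, the linear map $\mathbf u\mapsto(u_2-\theta e_1,u_2,u_2+\theta e_2)$ multiplies volumes by $\theta^2$. It does not increase defects, by Lemma 3(i). Taking $\theta=1/r$ proves the first inequality.

For the second, discard the triples with $u_2>1-1/m$, which contribute at most 1. The others satisfy $1-u_1\le2(1-u_2)$, hence $q'(u_2)\le2q'(u_1)$. After applying the map and then $q$, the left gap is at most $\theta e_1q'(u_2)\le2\theta d_1$. By convexity, the right gap is at most $\theta d_2$. So the defect is multiplied by at most $2\theta$, and we take $\theta=1/(2r)$. □

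The next proof uses two classical correlation inequalities. The Harris inequality [11, Theorem 20.4] states that events for a Poisson process which are preserved under deletion of points, called decreasing events, are positively correlated. Šidák's inequality [20] states that centered jointly Gaussian variables satisfy $\mathbb P(|Z_j|<b_j\text{ for all }j)\ge\prod_j\mathbb P(|Z_j|<b_j)$.

**Lemma 9.** *Let $\eta>0$ and suppose that $n:=1+m\eta+V_F(\eta)\le cm$. There is a Borel set $B\subseteq\mathbb R^m\times\mathbb R^m$, of standard Gaussian measure at least $e^{-Cn}$, such that every $(\mathbf g,\mathbf g')\in B$ admits a saturating curve $\widetilde F$ with $\widetilde F(\mathbf g+\eta\mathbf g')=F(\mathbf g)$.*

*Proof.* Let $X\subset(0,\infty)\setminus\{\tau\}$ be finite. For $t\in X$ with $t<\tau$, let $t^-$ and $t^+$ be its neighbors in $X\cup\{0,\tau\}$. Define
$$d(t,X)=\begin{cases}\min\{t,D_F(t^-,t,t^+)\},&t<\tau,\\ t-\tau,&t>\tau,\end{cases}
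\qquad\Psi(X)=\sum_{t\in X}\min\Big\{1,\frac{\eta^4}{d(t,X)^4}\Big\},$$
where the defect is omitted if $t^+=\infty$. By Lemma 3(i), adding points to $X$ can only decrease $d(t,X)$ and increase $\Psi(X)$.

*Expected counts.* Let $X$ be a Poisson process with intensity $2m\,dH$. For $\eta'>0$, we count its points with $d(t,X)\le\eta'$. Those in $(0,\eta']\cup(\tau,\tau+\eta']$ number at most $4m\eta'$ on average. At most two points below $\tau$ have a neighbor outside $X$. By the Mecke formula [11, Theorem 4.4] and Lemma 8, the expected number of the remaining ones is at most
$$(2m)^3\int_{0<u_1<u_2<u_3<1}e^{-2m(u_3-u_1)}\mathbf 1_{\{D_F(q(\mathbf u))\le\eta'\}}\,d\mathbf u\le8\sum_{r\ge1}e^{-2(r-1)}V_F^{(r)}(\eta')\le CV_F(\eta').$$
Using Lemma 8 again, the expected count for $\eta'=2^j\eta$ is at most $C4^jn$. Hence, for an absolute constant $C_2$,
$$\mathbb E\Psi(X)\le\sum_{j\ge0}16^{1-j}\,C4^jn\le C_2n.$$

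*Avoiding all small defects.* Call $X$ *favorable* if $\Psi(X)\le2C_2n$ and $d(t,X)>\eta$ for all $t\in X$. Split $(0,\infty)$ into $4m$ intervals $J$ of equal $H$-mass. Let $p_J$ be the probability that $J$ contains a point with $d(t,X)\le\eta$. Then $p_J\le1/2$ and $\sum_Jp_J\le\mathbb E\Psi(X)$.

The complements of these events are decreasing, and so is $\{\Psi\le2C_2n\}$. The Harris and Markov inequalities give
$$\mathbb P(X\text{ is favorable})\ge\tfrac12\prod_J(1-p_J)\ge\tfrac12e^{-2C_2n}.$$
For a standard Gaussian $\mathbf g\in\mathbb R^m$, the process $X$ can be coupled to contain $X_{\mathbf g}=\{|g_1|,\dots,|g_m|\}$, except with probability $e^{-m/4}$. Subsets of favorable sets are favorable. Since $1\le n\le cm$, the set $X_{\mathbf g}$ is favorable with probability at least $e^{-Cn}$. We discard the null event that $0,\tau,|g_1|,\dots,|g_m|$ have a coincidence involving some $|g_i|$.

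*Fitting the perturbation.* Condition on such a $\mathbf g$. Put $\xi(|g_i|)=\eta\operatorname{sgn}(g_i)g_i'$ and $\xi(0)=\xi(\tau)=0$. For $t\in X_{\mathbf g}$, we require
$$|\xi(t)|<d(t,X_{\mathbf g})\qquad\text{and}\qquad|\xi(t)-\lambda\xi(t^-)-(1-\lambda)\xi(t^+)|<d(t,X_{\mathbf g}).\tag{10}$$
The second condition is imposed only when $t<\tau$ and $t^+<\infty$, with $\lambda$ taken from (2) for the triple $(t^-,t,t^+)$.

The variables in (10) are centered and jointly Gaussian, with variances at most $2\eta^2$. Moreover, $\mathbb P(\sqrt2|g|<z)\ge\exp(-Cz^{-4})$ for $z\ge1$. By Šidák's inequality, all of (10) holds with conditional probability at least $\exp(-C\Psi(X_{\mathbf g}))\ge e^{-Cn}$. Let $B$ be the event that $X_{\mathbf g}$ is favorable and that (10) holds.

*Constructing the curve.* If $\tau=0$, then (10) preserves all signs and $\widetilde F=F$ works.

Otherwise, let $0=t_0<\dots<t_M$ be the finite elements of $X_{\mathbf g}\cup\{0,\tau\}$ not exceeding $\tau$. Let $G$ be the piecewise linear function on $[0,F(t_M)]$ with nodes $G(F(t_j))=t_j+\xi(t_j)$. The second condition in (10) makes $G$ convex. The first ensures that its initial slope is positive, so $G$ is strictly increasing.

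Let $\widetilde F$ be the inverse of $G$, extended by a constant to the right and then as an odd function. This is a saturating curve, and $\widetilde F(t+\xi(t))=F(t)$ for $t\in X_{\mathbf g}$ below $\tau$. The same identity holds for $t>\tau$, because then $t+\xi(t)>\tau=t_M$. Since $g_i+\eta g_i'=\operatorname{sgn}(g_i)(|g_i|+\xi(|g_i|))$, the lemma follows. □

**Lemma 10.** *Let $2\le s\le N^{1/3}$, and let $B\subseteq\mathbb R^m\times\mathbb R^m$ be a Borel set of standard Gaussian measure $p\ge N^{-s/36}$. With probability at least $1-N^{-1/6}$, there are orthonormal vectors $\mathbf x,\mathbf h$, supported together on at most $s$ indices, with $(\mathbf{Ax},\mathbf{Ah})\in B$.*

*Proof.* Put $r=\lfloor s/2\rfloor\ge s/3$ and $M=\lfloor N/(2r)\rfloor\ge N/(4r)$. Label $2rM$ distinct coordinate vectors as $\mathbf e_{j,\ell}$, with $j\le2r$ and $\ell\le M$. For $\omega\in\{1,\dots,M\}^r$, set
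$$\mathbf x_\omega=\frac1{\sqrt r}\sum_{j=1}^r\mathbf e_{j,\omega_j},\qquad\mathbf h_\omega=\frac1{\sqrt r}\sum_{j=1}^r\mathbf e_{r+j,\omega_j},\qquad Y_\omega=(\mathbf{Ax}_\omega,\mathbf{Ah}_\omega).$$
Each $Y_\omega$ is standard Gaussian. The cross-covariance of $Y_\omega$ and $Y_{\omega'}$ is $\varrho\,\mathbf I$, where $\varrho$ is the fraction of positions at which $\omega$ and $\omega'$ agree.

For such a pair, Nelson's hypercontractive inequality [15] (see [16, Section 11.1]) states that $\mathbb E[f(Y_\omega)f(Y_{\omega'})]\le\|f\|_{L^{1+\varrho}}^2$, the norm being taken under Gaussian measure. Thus
$$\mathbb P(Y_\omega\in B,\ Y_{\omega'}\in B)\le p^{2/(1+\varrho)}\le p^{2-2\varrho}.$$
Let $Z$ count the $\omega$ with $Y_\omega\in B$. For independent uniform $\omega,\omega'$, the variable $r\varrho$ is binomial with parameters $r$ and $1/M$. Therefore
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\Big(1+\frac{p^{-2/r}}M\Big)^r\le\exp\Big(\frac{s^2}{N}N^{1/6}\Big)\le\exp(N^{-1/6}).$$
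We conclude from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. □

### 3.2 Main result

*Proof of Theorem 1(b).* Let $\delta=\delta_F(cs\ln N)\le1$. If $\delta=0$, there is nothing to prove. Otherwise, put $\eta=\delta/2$. By the definition of $\delta$, and for $N$ large enough,
$$n=1+m\eta+V_F(\eta)\le1+cs\ln N\le2cs\ln N\le2cm.$$
For small enough $c$, Lemma 9 provides a set $B$ of measure at least $N^{-s/36}$. With probability at least $1-N^{-1/6}$, Lemma 10 then provides $\mathbf x$, $\mathbf h$, and a saturating curve $F_1$ such that $F_1(\mathbf A(\mathbf x+\eta\mathbf h))=F(\mathbf{Ax})$. Set
$$\widetilde{\mathbf x}=\frac{\mathbf x+\eta\mathbf h}{\sqrt{1+\eta^2}},\qquad\widetilde F(t)=F_1\big(\sqrt{1+\eta^2}\,t\big).$$
Then $\widetilde F(\mathbf A\widetilde{\mathbf x})=F(\mathbf{Ax})$ and $\|\mathbf x-\widetilde{\mathbf x}\|_2\ge\eta/\sqrt{1+\eta^2}\ge\delta/3$. □

## 4 Explicit rates

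This section proves Theorem 2. We use the following elementary fact: for $0<\varepsilon\le1$, the subset of $[0,1]^2$ where the product of the coordinates is at most $\varepsilon$ has area $\varepsilon\ln(e/\varepsilon)$.

*Parts (a) and (b).* For a multiple of $\operatorname{sgn}$, we have $\tau=0$, so $V_F\equiv0$. In general, (4) shows that a triple with $a>0$ has zero defect exactly when $F$ is affine and nonconstant on $[a,b]$. Under the first hypothesis of (b), (3) gives $V_F(0)\ge(3k-1)/2\ge k$. Under the second, $V_F(0)=0$.

*Part (c).* Fix $d_1,d_2\le1/(2m)$ and put $d=d_1+d_2\le\mu/4$. For $a\in[\mu/2,\mu-d]$, the triple $(a,a+d_1,a+d)$ satisfies
$$R-1\le\frac{F'(a)-F'(a+d)}{F'(\mu)}.$$
The integral of the right-hand side over these values of $a$ telescopes, and is at most $\Lambda d$. By Markov's inequality, $R-1\le8\Lambda d/\mu$ on a set of $a$ of measure at least $\mu/8$. On this set, (4) gives
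$$D_F\le(R-1)\frac{d_1d_2}{d}\le\frac{8\Lambda}{\mu}d_1d_2.$$
The function $H$ maps these triples into $\Omega$, with Jacobian at least $0.48^3$. Integrating over the gaps with $d_1d_2\le\varepsilon/(4m^2)$, we obtain
$$V_F\Big(\frac{2\Lambda\varepsilon}{\mu m^2}\Big)\ge\frac{\mu m}{300}\,\varepsilon\ln\frac e\varepsilon.$$
Choose $z=300k/(\mu m)\le1$ and $\varepsilon=z/\ln(e/z)$. The right-hand side is then at least $k$, which proves (c).

*Part (d).* The upper bound is (c) with $\mu=1$. For the lower bound, rewrite (4) as
$$\frac1{D_F}=\frac1{d_2}+\frac{d_1+d_2}{(R-1)d_1d_2}.\tag{11}$$
Here
$$R=\frac{e^{d_1}-1}{d_1}\cdot\frac{d_2}{1-e^{-d_2}}\ge1+\frac{d_1+d_2}2.$$
Since $d_i\ge e_i$, it follows that $D_F(q(\mathbf u))\ge e_1e_2/3$. For $\eta=\varepsilon/(3m^2)$, we thus have $m\eta+V_F(\eta)\le2m\varepsilon\ln(e/\varepsilon)$. This is less than $k$ when $\varepsilon=ck/(m\ln(m/k))$.

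*Part (e).* Apply (c) with $\mu=Ck/m\le1/2$. Since $\Lambda\le2\mu^{p-1}$, this gives $\delta_F(k)\le C_pk^{p-2}/m^p$.

For the lower bound, triples with $t\ge1$ have infinite defect, and those with $t<1<b$ contribute at most 1 to $V_F$. When $b\le1$, we have $F'\le1$ and $-F''\ge2a^{p-2}$ on $[a,b]$. Hence $R-1\ge a^{p-2}(d_1+d_2)$, and (11) gives $D_F(q(\mathbf u))\ge u_1^{p-2}e_1e_2/2$. With $U_1,U_2,U_3$ independent and uniform on $(0,1)$,
$$V_F(\eta)\le1+m\,\mathbb P\big(U_1^{p-2}U_2U_3\le2m^2\eta\big)\le1+m\,(2m^2\eta)^{\frac1{p-2}}\,\mathbb E\big[(U_2U_3)^{-\frac1{p-2}}\big].$$
The expectation is finite because $p>3$. Thus $m\eta+V_F(\eta)<k$ for $\eta=c_pk^{p-2}/m^p$ with $c_p$ small enough. □
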